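\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\pgl}{\mathfrak{pgl}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\hyp}[2]{{}_0F_1(#1;#2)}

\title{Closed formulas and differential Galois groups for the largest root distribution of non-central Wishart matrices}
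\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distribution function of the largest eigenvalue of an $m\times m$ non-central $\beta$-Wishart matrix with identity covariance and $n$ degrees of freedom, where $m\ge2$ and $\beta(n-m+1)\ge1$. Its variables are the threshold and the $m$ non-centrality roots. We prove that it is a rational expression in meromorphic functions that each omit a variable if and only if $\beta$ is an even integer. So the determinantal formula for complex matrices has no real counterpart.

For all other $\beta$ we find the least $d$ such that the distribution function can be reached from those functions by solving finitely many algebraic differential equations of order at most $d$ in the threshold. For real matrices $d=7,17,47,159$ when $m=2,3,4,5$, and $d\sim3^{m+1}/\sqrt{\pi m}$. The proof factorizes a holonomic system and shows that the Galois group of every factor, with at most one exception, contains the special linear group. We also prove the formula for the complex density conjectured by Vidunas and Takemura.
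\end{abstract}

\section{Introduction}

The largest root (eigenvalue) of a Wishart matrix is a basic test statistic in multivariate analysis, and it measures the quality of a multi-antenna channel. Power and outage calculations need its distribution in the non-central case. This paper determines when that distribution has a closed formula, in the sense of \S\ref{sec:main}, for the identity covariance matrix and general non-centrality.

Let $X$ be an $n\times m$ matrix, $n\ge m$, such that $X-M$ has independent standard real, complex or quaternion Gaussian entries of variance $1$. We put $\beta=1,2,4$ accordingly. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M^*M$, and let $F(x,\lambda)$ be the probability that the largest root of $X^*X$ is at most $x$. For $\beta=2$, Kang and Alouini \cite{KA} proved
\begin{equation}\label{eq:KA}
F=\frac{e^{-\lambda_1-\dots-\lambda_m}}{(n-m)!^m\prod_{i<j}(\lambda_i-\lambda_j)}
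\det\Big(\int_0^x t^{n-j}e^{-t}\,\hyp{n-m+1}{t\lambda_i}\,dt\Big)_{i,j=1}^m .
\end{equation}
Each entry involves a single $\lambda_i$. Vidunas and Takemura \cite{VT} deduced a holonomic system for the density that factorizes into operators of order 2 and 3. They also bounded the holonomic rank of the density by $3^m-1$, and conjectured a second determinantal formula. Danufane et al.\ \cite{DOTS} evaluated the entries of (\ref{eq:KA}) by the holonomic gradient method.

Statistical applications mostly concern $\beta=1$. In the central case there is a Pfaffian formula for the identity covariance \cite{Chiani}, and Muirhead's system \cite{Muirhead,HNTT} handles a general covariance. In the non-central case there are series in polynomials of a matrix argument \cite{Hayakawa}. They are hard to evaluate, which led Takayama et al.\ \cite{TJKZ} to an Euler characteristic approximation. It is natural to ask whether a formula like (\ref{eq:KA}), or a factorization like that of \cite{VT}, exists over the reals.

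We show that no such formula exists. The real holonomic system does factorize, but it has an irreducible factor of exponential rank whose Galois group contains the special linear group. This rules out nonlinear equations of low order as well.

The differential system is derived with Dunkl operators, in the manner of the Knizhnik--Zamolodchikov connections in \cite{Opdam} and of Aomoto's treatment of Selberg integrals \cite{Aomoto}. Galois groups of quantum integrable systems were studied in \cite{BEG}, and Stokes constants of Itzykson--Zuber integrals in \cite{Res}. Our use of the exponential torus and of a Goursat argument follows ideas of Gabber, Kolchin and Katz \cite{Katz}. Solvability by chains of equations of lower order was studied by Singer \cite{Singer} and Nishioka \cite{Nishioka}.

Section \ref{sec:setting} states the results and derives the system. Section \ref{sec:proofs} proves the main theorems. Section \ref{sec:even} treats even $\beta$, including the conjecture of \cite{VT}.

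\section{Setting and the contributions}\label{sec:setting}

We allow any $\beta>0$ and any real $n$ with $\beta(n-m+1)\ge1$. This assumption is in force throughout. Put
\[
\theta=\beta/2,\qquad \kappa=\theta(n-m+1)-\tfrac12\ge0,\qquad r=\sqrt{\beta x},\qquad z_i=\sqrt{\beta\lambda_i}.
\]

\subsection{The distribution functions}

The signed permutations act on $s\in\RR^m$. Let $\sigma_i$ change the sign of $s_i$, let $\sigma_{ij}$ exchange $s_i$ and $s_j$, and let $\bar\sigma_{ij}=\sigma_i\sigma_j\sigma_{ij}$. The Dunkl operators and their weight are
\begin{gather*}
T_i=\frac{\partial}{\partial s_i}+\kappa\,\frac{1-\sigma_i}{s_i}
+\theta\sum_{j\ne i}\Big(\frac{1-\sigma_{ij}}{s_i-s_j}+\frac{1-\bar\sigma_{ij}}{s_i+s_j}\Big),\\
w(s)=\prod_i|s_i|^{2\kappa}\prod_{i<j}|s_i^2-s_j^2|^{2\theta}.
\end{gather*}
We use the following standard facts \cite{Rosler}. The $T_i$ commute and are skew-symmetric with respect to $w(s)\,ds$. The Dunkl kernel $E(z,s)$ is the entire function with $T_iE=z_iE$ and $E(z,0)=1$. It is symmetric in $z,s$ and invariant under simultaneous signed permutations. It satisfies $E(tz,s)=E(z,ts)$, and $0<E(z,s)\le e^{|z||s|}$ for real arguments. Define
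\[
(\cH f)(z)=c_0\int_{\RR^m}e^{-(|z|^2+|s|^2)/2}E(z,s)f(s)w(s)\,ds,
\]
with the constant $c_0$ that gives $\cH1=1$. The distribution function and the density of the largest root are
\begin{equation}\label{eq:F}
F(x,\lambda)=\big(\cH\,\mathbf 1_{[-r,r]^m}\big)(z),\qquad \psi(x,\lambda)=\partial F/\partial x .
\end{equation}

For $\beta=1,2,4$ this agrees with the introduction. Indeed, $w$ is the Jacobian of the singular value decomposition of $\sqrt\beta X$. Averaging $\exp(\beta\operatorname{Re}\operatorname{tr}M^*X)$ over the singular vectors gives the mean $J(z,s)$ of $E(z,s)$ over the signed permutations of $s$ \cite{RoslerCones}. For other $\beta$, (\ref{eq:F}) refers to the chiral Gaussian $\beta$-ensemble with a source \cite{Forrester}.

\subsection{Main results}\label{sec:main}

Fix a point with $x>0$ and distinct positive $\lambda_i$, and consider meromorphic germs at this point. Let $\cS$ be the field generated by \emph{all} germs that are independent of at least one of $x,\lambda_1,\dots,\lambda_m$. It contains every determinant or Pfaffian with such entries, whatever its size.

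Let $K$ be a field of germs closed under $'=\partial/\partial x$. A \emph{chain of order $d$} over $K$ is a finite sequence
\[
K=K_0\subset K_1\subset\dots\subset K_e,\qquad K_{i+1}=K_i(y_i,y_i',y_i'',\dots),
\]
where $y_i$ is a germ such that $y_i,y_i',\dots,y_i^{(d)}$ are algebraically dependent over $K_i$. Each step has transcendence degree at most $d$. The \emph{solving order} of a germ over $K$ is the least $d$ such that some chain of order $d$ contains it. The same definition applies to germs in $x$ alone. Chains of order 1 cover algebraic functions, exponentials, indefinite integrals and all second order linear equations. Chains of order 2 cover the Painlev\'e transcendents.

Let $0=k_0<k_1<\dots<k_l=m$ be the integers $k\in[0,m]$ such that $\theta k\in\ZZ$ or $k=m$. Put
\[
N_j=\sum_{k_{j-1}<k\le k_j}2^k\binom mk,\qquad N=\max(N_1,\dots,N_l).
\]

\begin{theorem}\label{th:order}
Let $m\ge2$, and suppose that $\beta$ is not an even integer.
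\begin{enumerate}
\item Both $F$ and $\psi$ have solving order exactly $N-1$ over $\cS$.
\item For almost every fixed $\lambda$, both have solving order exactly $N-1$ over $\CC(x)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:even}
Let $\beta$ be an even integer. Let $Q(r,z)$ be the non-central $\chi^2$ distribution function with $2\kappa+1$ degrees of freedom and non-centrality $z^2$, evaluated at $r^2$. Then $F$ is obtained from $\prod_iQ(r,z_i)$ by a differential operator in $z_1,\dots,z_m$ with rational coefficients, given in $(\ref{eq:even})$. For fixed distinct positive $\lambda_i$, the solving order of $F$ over $\CC(x)$ is at most $1$.
\end{theorem}

\begin{corollary}
For $m\ge2$, we have $F\in\cS$ if and only if $\beta$ is an even integer.
\end{corollary}

For irrational $\beta$ the solving order is $3^m-2$. For real matrices the $k_j$ with $j<l$ are the even numbers below $m$, and we get these values for every $n\ge m$:
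\[
\begin{array}{c|ccccc}
m&2&3&4&5&6\\ \hline
N_1,\dots,N_l&8&18,\,8&32,\,48&50,\,160,\,32&72,\,400,\,256\\
\text{solving order}&7&17&47&159&399
\end{array}
\]
Here $N\sim3^{m+1}/\sqrt{\pi m}$, by the local limit theorem for the binomial distribution with parameter $2/3$.

Theorem \ref{th:order} rests on the structure of a holonomic system. In \S\ref{sec:aux} we write a Pfaffian system (\ref{eq:sysE})--(\ref{eq:sysZ}) of rank $3^m$ over $\CC(r,z)$, with a parameter $\delta$. For $\delta=0$ it has a solution $\Psi$ with one coordinate equal to $F$. Let $V$ be the solution space for $\delta=0$, and let $G\subset GL(V)$ be the differential Galois group.

\begin{theorem}\label{th:galois}
Let $m\ge2$, and suppose that $\beta$ is not an even integer.
\begin{enumerate}
\item There are $G$-stable subspaces $V_0\subset V_1\subset\dots\subset V_l=V$ with $\dim V_0=1$ and $\dim V_j/V_{j-1}=N_j$.
\item If $k_j-k_{j-1}\ge2$, the image of $G$ in $GL(V_j/V_{j-1})$ contains the special linear group.
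\item The solution $\Psi$ does not lie in $V_{l-1}$.
\end{enumerate}
\end{theorem}

Since $\theta\notin\ZZ$, the condition in (ii) can fail only for $j=l\ge2$. We do not determine the group of that factor. It does not affect $N$, because then $N_l=2^m\le m2^{m-1}\le N_{l-1}$.

\begin{remark}\rm
Theorem \ref{th:order} does not exclude infinite series, or definite integrals over auxiliary variables such as (\ref{eq:F}). It makes no claim about special values of $\lambda$, for example a non-centrality matrix of rank one.
\end{remark}

\subsection{The conjectured formula}

Vidunas and Takemura define
\begin{align*}
G_{n,2}(x,y)&=n\,\hyp n{xy}+y\,\hyp{n+1}{xy}\\
&\quad+(x-y-n+1)\,e^y\!\int_y^\infty e^{-t}\,\hyp{n+1}{xt}\,dt,\\
G_{n,j+1}(x,y)&=\big(-y\,\partial_y^2-(n-j+1)\,\partial_y+x+j\big)\,G_{n,j}(x,y).
\end{align*}
Formula (\ref{eq:conj}) below is their Conjecture 2.4, which they checked for $m\le3$.

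\begin{theorem}\label{th:conj}
Let $\beta=2$, and let $n\ge m\ge1$ be integers. For $j\ge2$,
\begin{equation}\label{eq:Gint}
G_{n,j}(x,y)=e^y\int_y^\infty(t-y)^{j-1}e^{-t}\,\hyp{n+1}{xt}\,dt .
\end{equation}
Let $D_{i1}=\hyp{n-m+1}{x\lambda_i}$, and $D_{ij}=G_{n-m+j,j}(x,\lambda_i)$ for $2\le j\le m$. For distinct $\lambda_i$,
\begin{equation}\label{eq:conj}
\psi(x,\lambda)=\frac{x^{mn-\binom m2-1}\,e^{-mx-\lambda_1-\dots-\lambda_m}}
{(n-m)!\,\prod_{j=2}^m(n-m+j)!\,\prod_{i<j}(\lambda_i-\lambda_j)}\,\det(D_{ij})_{i,j=1}^m.
\end{equation}
\end{theorem}

\subsection{Auxiliary integrals}\label{sec:aux}

The coordinates of our system are indexed by $\eps\in\{0,\pm1\}^m$. We write $I=\{i:\eps_i\ne0\}$, and call $k=|\eps|=\#I$ the \emph{level} of $\eps$. For $\delta>0$ put
\[
f_\eps(s)=\prod_{i=1}^m(r^2-s_i^2)^\delta\,\prod_{i\in I}\frac1{r-\eps_is_i}
\]
on $(-r,r)^m$, and $f_\eps=0$ elsewhere. Let $\Psi^\delta_0=\cH f_0$, and $\Psi^\delta_\eps=\delta\,\cH f_\eps$ for $\eps\ne0$.

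We define three matrices $U,A,B$. The matrix $U$ is diagonal, with entries
\[
u_\eps=\sum_{i\in I}(r-\eps_iz_i)^2 .
\]
Let $e_i$ be the unit vectors. If $\eps_i=0$ and $\nu=\pm1$, we call $\eps$ and $\eps'=\eps+\nu e_i$ \emph{neighbours}, and put
\[
A_{\eps\eps'}=\alpha_k\,(r-\nu z_i),\qquad A_{\eps'\eps}=\gamma_k\,(r-\nu z_i).
\]
Here $(\alpha_0,\gamma_0)=(1,\delta)$, and $(\alpha_k,\gamma_k)=(\delta+\theta k,1)$ for $k\ge1$. All other entries of $A$ are zero. We write $\mu_k=\alpha_k\gamma_k=\delta+\theta k$. The constant matrix $B$ preserves levels:
\begin{align*}
(B\Psi)_\eps={}&\big(k\delta-\theta k(2m-k-1)\big)\Psi_\eps\\
&+\sum_{i\in I}\Big((2\kappa+\mu_{k-1})\Psi_{\sigma_i\eps}
+\theta\sum_{j\ne i}(\Psi_{\sigma_{ij}\eps}+\Psi_{\bar\sigma_{ij}\eps})\Big).
\end{align*}
For distinct $i,j\in I$, exactly one of $\sigma_{ij},\bar\sigma_{ij}$ fixes $\eps$. Hence
\begin{equation}\label{eq:Bdiag}
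B_{\eps\eps}=k\delta-2\theta k(m-k).
\end{equation}
With $\cE=r\partial_r+\sum_iz_i\partial_{z_i}$, the system is
\begin{align}
\cE\Psi&=(-U+A+B)\Psi,\label{eq:sysE}\\
T_i\Psi_\eps&=\begin{cases}
\eps_i\big((r-\eps_iz_i)\Psi_\eps-\gamma_{k-1}\Psi_{\eps-\eps_ie_i}\big),&i\in I,\\
\alpha_k\,(\Psi_{\eps-e_i}-\Psi_{\eps+e_i}),&i\notin I.
\end{cases}\label{eq:sysZ}
\end{align}
In (\ref{eq:sysZ}), $T_i$ is written in the variables $z$, and its reflections act on the index $\eps$. So the system expresses all first derivatives of $\Psi$ through $\Psi$. It has no singularities on the cone $\cC=\{r>0,\ z_1>\dots>z_m>0\}$, where we work from now on. The equations for $\eps=0$ give
\begin{equation}\label{eq:dens}
\partial_r\Psi_0=\sum_{|\eps|=1}\Psi_\eps .
\end{equation}

\begin{lemma}\label{lm:system}
For $\delta>0$, the vector $\Psi^\delta$ solves $(\ref{eq:sysE})$--$(\ref{eq:sysZ})$. For $\delta=0$ there is an analytic solution $\Psi$ with $\Psi_0=F$, and a constant $C$ such that
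\begin{equation}\label{eq:bound}
\|\Psi(r,z)\|\le Cr^C\exp\big(-|z|^2/2+\sqrt m\,r|z|\big)\qquad(r\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By analyticity in $\delta$ we may assume $\delta>2$, so that the $f_\eps$ are of class $C^1$. The transform $\cH$ commutes with signed permutations, and skew-symmetry gives
\[
T_i\cH f=\cH[(s_i-z_i)f]=\cH T_if.
\]
Further,
\[
(r-\eps_is_i)f_\eps=f_{\eps-\eps_ie_i}\quad(i\in I),\qquad
T_if_\eps=\mu_k(f_{\eps-e_i}-f_{\eps+e_i})\quad(i\notin I).
\]
In the second formula the derivative contributes $\delta$ to $\mu_k$. Each $j\in I$ contributes $\theta$, because
\[
\frac{(1-\sigma_{ij})f_\eps}{s_i-s_j}=-\eps_jf_{\eps+\eps_je_i},\qquad
\frac{(1-\bar\sigma_{ij})f_\eps}{s_i+s_j}=\eps_jf_{\eps-\eps_je_i}.
\]
These relations give (\ref{eq:sysZ}).

The operator $\sum_is_i(T_i-\partial_{s_i})$ is a constant combination of signed permutations, so it commutes with $\cH$. Since $f_\eps$ is homogeneous of degree $2m\delta-k$ in $(r,s)$, we get
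\[
\cE\cH f_\eps=(2m\delta-k)\cH f_\eps+\sum_i\cH[(z_i-s_i)T_if_\eps].
\]
For $i\notin I$ the summand is $\mu_k\sum_{\nu=\pm1}(r-\nu z_i)\cH f_{\eps+\nu e_i}-2\mu_k\cH f_\eps$. For $i\in I$, put $y=r-\eps_iz_i$ and write $z_i-s_i=-\eps_iy+\eps_i(r-\eps_is_i)$. The summand is then
\[
y\,\cH f_{\eps-\eps_ie_i}-y^2\,\cH f_\eps+\mu_{k-1}\cH(f_{\sigma_i\eps}-f_\eps)+\cH\big([T_i,s_i]f_\eps\big),
\]
where $[T_i,s_i]=1+2\kappa\sigma_i+\theta\sum_{j\ne i}(\sigma_{ij}+\bar\sigma_{ij})$. Summing gives (\ref{eq:sysE}).

Now rescale the integration domain to $[-1,1]^m$. By Selberg's formula, the integral of $\prod_i(1-s_i^2)^{\delta-1}w(s)$ over this cube is $\prod_{j=0}^{m-1}\Gamma(\delta+j\theta)$ times a factor that is bounded for $0<\delta\le1$. So it is $O(1/\delta)$. Hence the $\Psi^\delta$ are holomorphic for $\operatorname{Re}r>0$ and $z\in\CC^m$, are locally bounded there, and satisfy (\ref{eq:bound}), uniformly in $0<\delta\le1$. By Montel's theorem they converge along a sequence $\delta\to0$. The limit is the required $\Psi$.
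\end{proof}

\section{Proofs and analysis}\label{sec:proofs}

We use Picard--Vessiot theory as in \cite{vdPS}, where Appendix D covers several variables. Recall that the dimension of a Galois group is the transcendence degree of the extension. Its Lie algebra consists of the derivations over the base field that commute with differentiation. We first study the system on a ray, and then pass to all variables.

\subsection{Formal solutions on a ray}\label{sec:formal}

Let $\delta\ge0$. Fix a point $(r,z)\in\cC$ that is \emph{generic}, meaning that its coordinates are algebraically independent over $\QQ(\theta,\kappa,\delta)$. Put $K=\QQ(\theta,\kappa,\delta,r,z)$. On the ray $(\tau r,\tau z)$, equation (\ref{eq:sysE}) becomes
\begin{equation}\label{eq:ray}
\frac{d\Psi}{d\tau}=\cA_\delta\Psi,\qquad \cA_\delta=-\tau U+A+B/\tau .
\end{equation}
Let $G_*$ be its Galois group over $\CC(\tau)$, with identity component $G_*^0$.

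The $2m$ numbers $(r\pm z_i)^2$ are linearly independent over $\QQ$, so the $u_\eps$ are distinct. For each index $a$ there is a formal solution $v_a=g_a\,p$, where the vector $p$ has $p_a=1$ and $p_c\in\tau^{-1}K[[\tau^{-1}]]$ for $c\ne a$. These series are determined recursively by
\begin{equation}\label{eq:ric}
\tau(u_c-u_a)p_c=-\frac{dp_c}{d\tau}+(Ap)_c-p_c(Ap)_a+\frac{(Bp)_c-p_c(Bp)_a}{\tau}.
\end{equation}
The scalar $g_a$ has logarithmic derivative $-u_a\tau+O(1/\tau)$. Let $P$ be the matrix whose column $a$ is $p$.

The group $G_*^0$ contains the exponential torus \cite[\S3.2]{vdPS}. Thus $\Lie G_*$ contains the operators
\begin{equation}\label{eq:torus}
v_\eps\mapsto\chi(u_\eps)\,v_\eps,\qquad \chi:\RR\to\CC\ \text{ any $\QQ$-linear map}.
\end{equation}
In particular, every $G_*^0$-stable subspace is spanned by some of the $v_\eps$.

\begin{lemma}\label{lm:arrows}
Let $a,b$ be neighbours. Suppose that $|b|<|a|$, or that $|b|>|a|$ and $\delta+\theta|a|\notin\ZZ$. Then every $G_*^0$-stable subspace that contains $v_a$ contains $v_b$.
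\end{lemma}

\begin{proof}
Let $S$ be the index set of the subspace, and suppose that $a\in S$, $b\notin S$. The matrix
\[
Z=P_{S^c,S}\,P_{S,S}^{-1}
\]
depends only on the subspace, so it is fixed by $G_*^0$. Its entries are therefore algebraic over $\CC(\tau)$. They are series with coefficients in $K$, so they are algebraic over $K(\tau)$. We shall degenerate $Z_{ba}$ to a divergent series.

Let $a,b$ differ in position $i$, where their entries are $0$ and $\nu$ in some order. Put $\eta=r-\nu z_i$. Write $K=K'(\eta)$, where $K'$ is generated by the parameters other than $z_i$, and let $\cO$ be the local ring $K'[\eta]_{(\eta)}$. Call two indices \emph{partners} if they differ only in position $i$, with entries $0$ and $\nu$ there. For partners, the numbers $u$ differ by $\eta^2$, and the two entries of $A$ that join them are divisible by $\eta$. For any other two distinct indices, the difference of the numbers $u$ is a unit of $\cO$.

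Substitute $\tau=t/\eta$ in (\ref{eq:ric}), write $p_c=\eta\tilde p_c$ for $c\ne a,b$, and divide the equation for $p_b$ by $\eta$. Each left side is now $t$ times a unit of $\cO$ times the unknown $\tilde p_c$ or $p_b$. Each right side is a polynomial over $\cO$ in $1/t$, the unknowns and their derivatives. So all unknowns lie in $\cO[[t^{-1}]]$. The same argument applies to every column of $P$, with $b$ omitted if there is no partner. Hence $P$ has entries in $\cO[[t^{-1}]]$, and modulo $\eta$ its off-diagonal entries vanish except at partners.

It follows that $Z$ has entries in $\cO[[t^{-1}]]$, and that $Z_{ba}\equiv p_b\pmod\eta$. Take an algebraic equation for $Z_{ba}$ over $\cO[t]$ that is not divisible by $\eta$, and reduce it. We see that $p_b$ modulo $\eta$ is algebraic over $K'(t)$, and therefore convergent.

Modulo $\eta$ the equations are
\begin{align*}
t(u_c-u_a)\tilde p_c&=A_{ca}+A_{cb}\,p_b,\\
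\pm tp_b&=-\dot p_b+\frac{A_{ba}}\eta-\frac{A_{ab}}\eta\,p_b^2
+\sum_{c\ne a,b}(A_{bc}-p_bA_{ac})\tilde p_c+\frac{B_{bb}-B_{aa}}t\,p_b,
\end{align*}
where the dot is $d/dt$ and the sign is that of $|b|-|a|$. As $a,b$ have no common neighbour, the last two terms add up to $(\rho_b-\rho_a)p_b/t$, where
\[
\rho_\eps=B_{\eps\eps}+\sum_{c\ne a,b}\frac{A_{\eps c}A_{c\eps}}{u_c-u_\eps}.
\]
A neighbour above $\eps$ contributes $\mu_{|\eps|}$ to this sum, and a neighbour below contributes $-\mu_{|\eps|-1}$. Let $k=\min(|a|,|b|)$. By (\ref{eq:Bdiag}), the two values of $\rho$ are
\begin{gather*}
k\delta-2\theta k(m-k)+(2m-2k-1)\mu_k-k\big(\delta+\theta(k-1)\big),\\
(k+1)\delta-2\theta(k+1)(m-k-1)+2(m-k-1)\mu_{k+1}-k\mu_k .
\end{gather*}
Both equal $(2m-2k-1)\delta-\theta k^2$, so the two terms cancel.

Note that $\alpha_k\ne0$. Put $h=\alpha_kp_b$ if $|b|>|a|$, and $h=\alpha_k/p_b$ otherwise. In both cases $\dot h+h^2+th=\mu$, where $\mu=\mu_k\ge0$. Thus $h=\dot g/g$ for a formal solution $g$ of the Hermite equation $\ddot g+t\dot g=\mu g$. We have $h=O(1/t)$ in the first case and $h=-t+O(1)$ in the second. So, up to a constant, $g$ is respectively
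\[
t^{\mu}\sum_{j\ge0}\frac{(-\mu)_{2j}}{j!\,(2t^2)^j}
\qquad\text{or}\qquad
e^{-t^2/2}\,t^{-\mu-1}\sum_{j\ge0}\frac{(\mu+1)_{2j}}{j!\,(-2t^2)^j},
\]
where $(\cdot)_{2j}$ is the Pochhammer symbol. The first series diverges because $\mu\notin\ZZ$, and the second because $\mu\ge0$. A convergent $h$ would give a convergent series. This is a contradiction.
\end{proof}

Suppose that $\delta>0$ and no $\mu_k$ is an integer. By the lemma, (\ref{eq:ray}) is irreducible, so the coordinates of $\Psi^\delta$ are linearly independent over $\CC(\tau)$ on every generic ray. The curvature matrices of (\ref{eq:sysE})--(\ref{eq:sysZ}) are rational and annihilate $\Psi^\delta$, so they vanish. They are polynomial in $\delta$. Hence \emph{the system is integrable for every $\delta$}.

\subsection{Factorization on a ray}

For the rest of Section \ref{sec:proofs} we assume $m\ge2$ and $\theta\notin\ZZ$. We take $\delta=0$ unless stated otherwise. Let $V_j$ be the span of the $v_\eps$ with $|\eps|\le k_j$. The $j$th \emph{block} is the set of indices with $k_{j-1}<|\eps|\le k_j$. It is \emph{thick} if $k_j-k_{j-1}\ge2$. All blocks except possibly the last are thick.

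Any two indices of a thick block are joined by a path of neighbours within the block, since a non-zero entry can be deleted and then inserted with any sign in any free position. Lemma \ref{lm:arrows} applies to such a path in both directions, and it always allows a step down. So:
\begin{quote}
$(*)$ If $j=0$ or the $j$th block is thick, then a $G_*^0$-stable subspace that contains one $v_\eps$ from that block or from a higher one contains $V_j$.
\end{quote}
Here the $0$th block is the single index $0$.

\begin{lemma}\label{lm:factor}
The subspaces $V_j$ are $G_*$-stable.
\end{lemma}

\begin{proof}
Since $\gamma_0=0$, the line $V_0$ is spanned by a constant solution. So let $0<j<l$ and $k=k_j$. Then $\theta k$ is a positive integer.

Take $\delta>1$ transcendental over $K=\QQ(\theta,\kappa,r,z)$. Both $\cA_\delta$ and $\cA_{\delta-1}$ are irreducible. Thus the coordinates of $\Psi^\delta$ span a simple differential module of dimension $3^m$ over $\CC(\tau)$, and so do those of $\Psi^{\delta-1}$. Partial fractions give, on the ray,
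\[
\delta\,(2\tau r)^m\,\Psi_0^{\delta-1}=\sum_{|\eps|=m}\Psi^\delta_\eps .
\]
The two modules share a non-zero element, so they coincide. Hence the equation $dR/d\tau=\cA_{\delta-1}R-R\cA_\delta$ has a non-zero rational solution. It has poles only at $0$ and $\infty$, so it is a Laurent polynomial. The conditions on its coefficients are linear over $K(\delta)$, so there is a non-zero solution defined over $K(\delta)$. By irreducibility it is invertible.

We may now regard $\delta$ as an indeterminate. Composing $\theta k$ shifts, we find that $\cA_\delta$ and $\cA_{\delta-\theta k}$ are equivalent over $\CC(\tau,\delta)$. They define two lattices $M_1,M_2$ over $\CC(\tau)[\delta]_{(\delta)}$ in one differential module, both stable under differentiation in $\tau$.

We apply the Brauer--Nesbitt argument. Multiply $M_2$ by a power of $\delta$ so that $M_2\subset M_1$. Filter $M_1/\delta M_2$ once through $M_2$ and once through $\delta M_1$. Since $M_1/M_2\cong\delta M_1/\delta M_2$, the modules $M_1/\delta M_1$ and $M_2/\delta M_2$ have the same composition factors. That is, $\cA_0$ and $\cA_{-\theta k}$ have the same composition factors.

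In $\cA_{-\theta k}$ we have $\alpha_k=0$. So this matrix is block triangular, with one diagonal block for the levels up to $k$ and one for the higher levels. Therefore no composition factor of $\cA_0$ has exponentials $e^{-u_\eps\tau^2/2}$ of both kinds.

Let $|a|=k$. The $G_*$-module generated by $v_a$ contains $V_j$ by $(*)$. Suppose that it contains some $v_b$ with $|b|>k$. By $(*)$ again, $v_a$ and $v_b$ generate the same module. Each term of a composition series then contains both or neither, so they belong to the same factor. This is impossible. Hence the module is $V_j$.
\end{proof}

\subsection{The Lie algebra of a factor}

\begin{lemma}\label{lm:lie}
Let the $j$th block be thick, and let $W=V_j/V_{j-1}$. The image $\fg$ of $\Lie G_*$ in $\mathfrak{gl}(W)$ contains $\fsl(W)$.
\end{lemma}

\begin{proof}
The levels of the block run from $k'$ to $k''$, where $1\le k'<k''$. All indices below lie in the block. By $(*)$, $\fg$ acts irreducibly. By (\ref{eq:torus}), $\fg$ is graded, where $v_\eps$ has weight $u_\eps$. For $a\ne b$, write $a\sim b$ if $\fg$ contains homogeneous elements that send $v_a$ to $v_b$ and $v_b$ to $v_a$.

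\smallskip\emph{Step 1: if $a,b$ differ in one position, then $a\sim b$.}
The values of $\chi$ on the numbers $(r\pm z_i)^2$ are arbitrary. So we can choose a real $\chi$ for which $\chi(u_\eps)$ is maximal exactly at $a$ and $b$. Split $\fg=\fg_-\oplus\fg_0\oplus\fg_+$ by the sign of $\chi$ on the weights. Then $\fg_+v_a=0$. By irreducibility and the Poincar\'e--Birkhoff--Witt theorem, $W=\mathcal U(\fg_-)\,\mathcal U(\fg_0)\,v_a$. Hence $\mathcal U(\fg_0)v_a$ is the plane spanned by $v_a,v_b$. So some element of $\fg_0$ has a non-zero $(b,a)$ entry, and we take its homogeneous component. The other direction is the same.

\smallskip\emph{Step 2: let $a\sim c\sim b$ with $a\ne b$. Then $a\sim b$ in each of these cases:}
\[
\text{(A)}\quad c_i\notin\{a_i,b_i\}\text{ for some }i;\qquad\qquad
\text{(B)}\quad |a|+|b|-|c|<k'.
\]
In either case $u_a+u_b-u_c$ is not a weight of $W$. Take homogeneous $X,Y\in\fg$ with $Xv_a=v_c$ and $Yv_c=v_b$. Then $Yv_a=0$, so $[Y,X]v_a=v_b$. The conditions are symmetric in $a,b$.

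\smallskip\emph{Step 3: let $a\ne b$ agree outside two positions, and have $q$ non-zero entries outside them, where $k'-1\le q\le k''-2$. If neither $a$ nor $b$ vanishes at both positions, then $a\sim b$.}
We display only the two positions. Let $\nu,\nu'$ be any signs. We use induction on $q$, and first show $(\nu,0)\sim(0,\nu')$.

For $q=k'-1$, apply (B) with $c=(\nu,\nu')$. For $q\ge k'$, display also a third position with an entry $\nu''\ne0$. The induction hypothesis gives
\[
(\nu,0,\nu'')\sim(0,0,-\nu'')\sim(0,\nu',\nu''),
\]
and (A) applies at the third position.

Next, (A) with $c=(0,\nu')$ gives $(\nu,0)\sim(-\nu,\nu')$. Then (A) with $c=(\nu,0)$ gives $(\nu,-\nu')\sim(-\nu,\nu')$. Up to exchanging the two positions, these are all the pairs not covered by Step 1.

\smallskip\emph{Step 4: $\fg$ contains matrix units.}
We display the first $k''$ positions and set the others to zero. Let $b=(0,-1,\dots,-1)$, and
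\[
c^{(t)}=\big((-1)^t\nu,\underbrace{1,\dots,1}_{t},-1,\dots,-1\big),\qquad 0\le t<k''.
\]
Step 1 gives $b\sim c^{(0)}$, and Step 3 gives $c^{(t)}\sim c^{(t+1)}$. By (A) at the first position, $b\sim c^{(t)}$ for all $t$. Hence $b\sim a^\pm$, where $a^\pm=(\pm1,1,\dots,1)$.

The indices $a^\pm$ and $b$ have no non-zero entry in common. So $u_\eps-u_{\eps'}=u_{a^\pm}-u_b$ forces $\eps$ to have all the non-zero entries of $a^\pm$. As $a^\pm$ has the top level, $\eps=a^\pm$ and $\eps'=b$. The homogeneous elements that join $b$ and $a^\pm$ are therefore matrix units. They generate the algebra $\fsl(C)$ of traceless matrices supported on $C\times C$, where $C=\{a^+,a^-,b\}$.

\smallskip\emph{Step 5.}
Suppose that $\fsl(C)\subset\fg$, where $\#C\ge3$ and $C$ is not the whole block. By Step 1 there are $a\in C$ and $c\notin C$ with $a\sim c$. The diagonal matrices of $\fsl(C)$ act on the matrix unit $E_{ca}$ by a character. Since $\#C\ge3$, the only units with this character are the $E_{c'a}$ with $c'\notin C$, and their weights are distinct. Hence $E_{ca}\in\fg$, and likewise $E_{ac}\in\fg$. So $\fsl(C\cup\{c\})\subset\fg$, and induction finishes the proof.
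\end{proof}

\subsection{Proof of Theorem \ref{th:galois}}\label{sec:galois}

Let $Y$ be a fundamental matrix of the system on $\cC$, and let $L=\CC(r,z)(Y)$. The group $G$ acts by $Y\mapsto Yg$. The next lemma is a form of the normality of generic fibre groups. In it, $(t,y)$ stands for either $(r,z)$ or $(r,z/r)$.

\begin{lemma}\label{lm:fibre}
Let $C$ be the kernel of $\partial_t$ in $L$. The group $H=\Gal(L/C(t))$ is normal in $G$. For almost every $y^0$, the Galois group of $Y(t,y^0)$ over $\CC(t)$ is a subgroup of finite index in $H$.
\end{lemma}

\begin{proof}
The field $C(t)$ contains $\CC(r,z)$, and it is stable under all partial derivatives and under $G$. So $H$ is normal.

Choose finitely many generators of the ideal of algebraic relations of $Y$ over $C(t)$. They define an $H$-torsor. Thus, if two invertible matrices $Y_1,Y_2$ satisfy them, then $Y_1^{-1}Y_2\in H$. This implication is expressed by finitely many identities with coefficients in $C(t)$, and these can be specialized at almost every $y^0$. If $g$ is in the Galois group of the fibre, both $Y(t,y^0)$ and $Y(t,y^0)g$ satisfy the specialized relations. Hence $g\in H$.

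Next choose $\dim H$ entries of $Y$ that are algebraically independent over $C(t)$. The monomials in $t$ and these entries are linearly independent over $C$. So every finite set of them has a non-zero Wronskian in $t$. For almost every $y^0$, none of these countably many Wronskians vanishes identically on the fibre. The chosen entries then remain algebraically independent over $\CC(t)$, and the group of the fibre has dimension at least $\dim H$.
\end{proof}

We apply the lemma to the rays, that is, with $y=z/r$. Choose a generic point $(r,z)$ on a ray for which its conclusion holds. Take $r$ so close to $0$, and $z$ so close to $(1,\dots,1)$, that
\begin{equation}\label{eq:choice}
u:=\max_{|\eps|<m}u_\eps<|z|^2-2\sqrt m\,r|z| .
\end{equation}
Restriction to the ray, followed by an isomorphism of Picard--Vessiot fields, identifies $V$ with the span of the $v_\eps$. The group $G_*^0$ becomes a normal subgroup of $G$, so $G$ permutes the $G_*^0$-stable subspaces. By Lemma \ref{lm:factor} and $(*)$, $V_j$ is the only such subspace of its dimension. This proves (i). Lemma \ref{lm:lie} gives (ii).

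For (iii), let $S=\{\eps:|\eps|\le k_{l-1}\}$, and suppose that $\Psi\in V_{l-1}$. On the ray we then have $\Psi_{S^c}=Z\Psi_S$, with $Z$ as in the proof of Lemma \ref{lm:arrows}. This matrix is fixed by $G_*$, so it is rational, and it is $O(1/\tau)$. By (\ref{eq:ray}),
\[
\frac{d\Psi_S}{d\tau}=\big(-\tau U_{S,S}+O(1)\big)\Psi_S .
\]
Since $\Psi_0=F>0$, Gr\"onwall's inequality gives $\|\Psi_S\|\ge\exp(-u\tau^2/2-O(\tau))$ as $\tau\to\infty$. This contradicts (\ref{eq:bound}) and (\ref{eq:choice}). \qed

\subsection{Proof of Theorem \ref{th:order}}

By symmetry we may take the base point of $\cS$ in $\cC$, and regard $L$ as a field of germs there.

\begin{lemma}\label{lm:ideal}
There is a Lie subalgebra $\fn\subset\Lie G$ such that
\begin{enumerate}
\item $\fn$ is spanned by subalgebras isomorphic to $\fsl_N$;
\item $\fn$ does not annihilate $\psi$;
\item $\fn$ annihilates $L\cap\cS$.
\end{enumerate}
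\end{lemma}

\begin{proof}
Choose a thick block with $N_j=N$, and let $W=V_j/V_{j-1}$. By Lemma \ref{lm:fibre}, the algebra $\fh=\Lie G_*$ is the same for almost all rays and is normalized by $G$. It maps onto the simple algebra $\pgl(W)\cong\fsl_N$.

If two ideals map onto $\pgl(W)$, then so does their bracket, and hence their intersection. Let $\fn$ be the smallest ideal of $\fh$ that maps onto $\pgl(W)$. By uniqueness, $G$ normalizes $\fn$.

(i) By Levi's theorem, $\fn$ contains a copy of $\fsl_N$ that maps onto $\pgl(W)$. The span of its $G_*^0$-conjugates is an ideal of $\fh$, and equals $\fn$ by minimality.

(ii) For $v\in V$, let $\ell(v)$ be the sum of its coordinates of level $1$. By (\ref{eq:dens}), $\psi=\beta\,\ell(\Psi)/(2r)$. The kernel of $\ell$ is $G$-stable. It contains no $v_a$ with $|a|=1$, because $\ell(v_a)=g_a(1+O(1/\tau))$ on the ray. By Lemma \ref{lm:arrows}, the kernel lies in $V_0$.

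Suppose that $\fn\psi=0$. Then $\fn\Psi\subset V_0$, so $\fn$ maps the $G$-module generated by $\Psi$ into $V_0$. This module contains $V_j$, by Theorem \ref{th:galois}(iii) and $(*)$. So $\fn$ annihilates $W$, which is false.

(iii) Suppose that $h\in L\cap\cS$ and $Xh\ne0$ for some $X\in\fn$. Write $h$ as a rational function of germs $h_1,\dots,h_q$, each of which omits a variable. Choose $q+1$ values near the base point for each of $r,z_1,\dots,z_m$. They form a grid of $(q+1)^{m+1}$ points $\omega$. For almost every choice, the following conditions hold:
\begin{itemize}
\item the chosen values are algebraically independent over $\QQ(\theta,\kappa)$;
\item the conclusion of Lemma \ref{lm:fibre} holds for the ray through each $\omega$;
\item neither $Xh$, nor any denominator in our expressions for $h$ and the $h_i$, vanishes identically on such a ray.
\end{itemize}
Put $h_\omega(\tau)=h(\tau\omega)$, for $\tau$ near $1$. Each $h_i$ gives at most $(q+1)^m$ different functions $h_i(\tau\omega)$. So the $h_\omega$ lie in a field of transcendence degree at most $q(q+1)^m$ over $\CC$. We get a contradiction by proving that they are algebraically independent.

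Let $\hat\fg$ be the Lie algebra of the Galois group of the direct sum of the systems (\ref{eq:ray}) over all grid points. Fix $\omega=(r,z)$. The action on the summand $\omega$ maps $\hat\fg$ onto $\fh$, and so onto $\pgl(W)$. For $\omega'\ne\omega$, let $\mathfrak k_{\omega'}\subset\hat\fg$ be the ideal that annihilates the summand $\omega'$.

There is an $i$ such that the monomial $rz_i$ does not occur in the numbers $u_\eps$ of $\omega'$. Let $\chi$ extract the coefficient of this monomial. The corresponding operator (\ref{eq:torus}) for the direct sum lies in $\mathfrak k_{\omega'}$. On the factor $W$ of the summand $\omega$ it has the eigenvalues $-2\eps_i$, so it is not scalar. By simplicity, $\mathfrak k_{\omega'}$ maps onto $\pgl(W)$.

The intersection of all these ideals therefore maps onto $\pgl(W)$ too. Its image in $\fh$ is an ideal, so it contains $\fn$. We obtain a derivation that acts as $X$ on the summand $\omega$ and annihilates the others. It annihilates every $h_{\omega'}$ with $\omega'\ne\omega$, but not $h_\omega$. As $\omega$ was arbitrary, the $h_\omega$ are algebraically independent.
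\end{proof}

\emph{The lower bound.}
Suppose that a chain $\cS=K_0\subset\dots\subset K_e$ of order $d<N-1$ contains $F$ or $\psi$. In either case it contains $\psi$. The field $\cS$ is closed under all partial derivatives, and restriction identifies $\Gal(\cS(Y)/\cS)$ with $\Gal(L/L\cap\cS)$. By Lemma \ref{lm:ideal}(iii), each $X\in\fn$ extends to a derivation of $\cS(Y)$ over $\cS$ that commutes with $\partial_r$.

Now regard the $K_i$ and $K_i(Y)$ as ordinary differential fields for $\partial_r$. They all have the same constants, namely the germs independent of $r$. Adjoin the algebraic closure of these constants to every field. This changes no transcendence degree, and the derivations extend uniquely. The groups $G_i=\Gal(K_i(Y)/K_i)$ form a decreasing sequence, with
\[
\fn\subset\Lie G_0,\qquad \dim G_i-\dim G_{i+1}\le\operatorname{trdeg}(K_{i+1}/K_i)\le d .
\]

A connected group with Lie algebra $\fsl_N$ has no proper closed subgroup of codimension less than $N-1$. Indeed, it acts on the coset space with finite kernel, so a maximal torus has an orbit of dimension $N-1$ there. Consequently, a copy of $\fsl_N$ in $\Lie G_i$ lies in $\Lie G_{i+1}$. By Lemma \ref{lm:ideal}(i), $\fn\subset\Lie G_e$. So $\fn$ annihilates $\psi\in K_e$, contrary to Lemma \ref{lm:ideal}(ii).

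For fixed $\lambda$, use Lemma \ref{lm:fibre} with $(t,y)=(r,z)$. Here $C(r)\subset L\cap\cS$, so $\fn\subset\Lie H$. For almost every $z$, the Lie algebra of the fibre group therefore contains $\fn$, and $\fn$ does not annihilate the restriction of $\psi$. Adjoin $r$ to all fields of a chain over $\CC(x)$, and argue as above.

\smallskip\emph{The upper bound.}
By Theorem \ref{th:galois}(i), a rational change of the unknowns makes the system block triangular, with diagonal blocks of sizes $1,N_1,\dots,N_l$. Take a non-zero solution of a diagonal block. The ratios of its coordinates to one non-zero coordinate generate a differential field of transcendence degree at most $N-1$. So each ratio satisfies an algebraic differential equation of order at most $N-1$. The chosen coordinate then satisfies a first order equation.

We do this for a basis of solutions of every diagonal block. Variation of constants gives the rest of $Y$ by integrations. This works over $\cS$, and over $\CC(x)$ for almost every $\lambda$. \qed

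\section{Closed formulas for even $\beta$}\label{sec:even}

\subsection{Proof of Theorem \ref{th:even}}

We keep $\kappa$ fixed and show the dependence on $\theta\ge0$ in the notation. Let $\Delta(z)=\prod_{i<j}(z_i^2-z_j^2)$. We use the shift principle of Heckman and Opdam \cite{Heckman,Opdam}. If a polynomial $p$ and an entire function $f$ are invariant under signed permutations, then
\[
p(T^{\theta})(\Delta f)=\Delta\,p(T^{\theta+1})f .
\]
Moreover, $J_\theta(\cdot,s)$ is the only invariant entire function with value $1$ at the origin such that $p(T^\theta)J_\theta=p(s)J_\theta$ for all invariant $p$ \cite{Opdam}.

Define a character $\chi$ of the signed permutations by $\Delta(gs)=\chi(g)\Delta(s)$. The sum $\sum_g\chi(g)E_\theta(z,gs)$ is divisible by $\Delta(z)\Delta(s)$. By the two facts above, the quotient is $c(s)J_{\theta+1}(z,s)$. The identity $E(tz,s)=E(z,ts)$ shows that $c$ is constant. It is not zero, because for generic $s$ the $E_\theta(\cdot,gs)$ are joint eigenfunctions with distinct eigenvalues. Therefore
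\[
\mathcal D_\theta J_\theta(z,s)=c_\theta\,\Delta(s)^2J_{\theta+1}(z,s),\qquad
\mathcal D_\theta=\Delta(z)^{-1}\Delta(T^\theta),\qquad c_\theta\ne0,
\]
where $\mathcal D_\theta$ acts in $z$. On invariant functions it is a differential operator with rational coefficients, and it preserves invariance.

We have $w_{\theta+1}=\Delta^2w_\theta$, and $E$ may be replaced by $J$ in (\ref{eq:F}). For $\theta=0$ that integral factors into $\prod_iQ(r,z_i)$. So for a positive integer $\theta$,
\begin{equation}\label{eq:even}
F=\mathrm{const}\cdot e^{-|z|^2/2}\,\mathcal D_{\theta-1}\cdots\mathcal D_1\mathcal D_0\Big(e^{|z|^2/2}\prod_{i=1}^mQ(r,z_i)\Big).
\end{equation}
The constant is fixed by $F\to1$ as $r\to\infty$.

Finally, $\partial_rQ$ and $\partial_zQ$ are elementary multiples of the modified Bessel functions $I_{\kappa-1/2}(rz)$ and $I_{\kappa+1/2}(rz)$. A Bessel function is obtained from a Riccati equation followed by a first order linear equation, and $Q$ needs one more integration. Thus a chain of order $1$ contains $F$. \qed

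\subsection{Proof of Theorem \ref{th:conj}}

For $j\ge0$, define $\Phi_k^j(x,y)$ by the Laurent expansion in $|\zeta|>1$
\[
(1-\zeta^{-1})^{-j}\exp\big(x(\zeta-1)+y(\zeta^{-1}-1)\big)=\sum_{k\in\ZZ}\Phi^j_k\,\zeta^k .
\]
For $k\ge0$ we have $\Phi_k^0=e^{-x-y}x^k\,\hyp{k+1}{xy}/k!$. This is the classical link between the non-central $\chi^2$ distribution and differences of Poisson variables \cite{Johnson}. The generating function and its derivatives in $x,y,\zeta$ give
\begin{gather}
\Phi_k^{j+1}=\Phi_k^j+\Phi_{k+1}^{j+1},\qquad
\partial_x\Phi_{k+1}^{j+1}=\Phi_k^j,\qquad
\partial_y\Phi_k^{j+1}=-\Phi_k^j,\label{eq:Phi1}\\
j\,\Phi_{k+1}^{j+1}=x\,\Phi_{k-1}^j-y\,\Phi_{k+1}^j-k\,\Phi_k^j.\label{eq:Phi2}
\end{gather}
Also, $\Phi_k^j$ vanishes at $x=0$ for $k\ge1$. It decays exponentially as $y\to\infty$, by Cauchy's estimate on $|\zeta|=2$. Integrating (\ref{eq:Phi1}) repeatedly, we get for $k\ge0$ and $j\ge1$
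\begin{equation}\label{eq:dual}
(j-1)!\,\Phi^j_{k+j}=\int_0^x(x-t)^{j-1}\Phi^0_k(t,y)\,dt=\int_y^\infty(t-y)^{j-1}\Phi^0_{k+j}(x,t)\,dt .
\end{equation}
The first and last members are equal for every integer $k$.

We claim that, for $j\ge2$,
\begin{equation}\label{eq:GPhi}
G_{n,j}=n!\,(j-1)!\,x^{-n}e^{x+y}\,\Phi_n^j .
\end{equation}
By (\ref{eq:Phi2}) with $j=1$, $k=n$, and by (\ref{eq:Phi1}),
\[
\Phi_n^2=x\,\Phi^0_{n-1}+y\,\Phi^0_n+(x-y-n+1)\,\Phi^1_n .
\]
This is (\ref{eq:GPhi}) for $j=2$. Next, $\partial_y(e^y\Phi_k^j)=e^y\Phi_{k+1}^j$. So the operator that defines $G_{n,j+1}$ sends $e^y\Phi_n^j$ to $e^y$ times
\[
-y\Phi^j_{n+2}-(n-j+1)\Phi^j_{n+1}+(x+j)\Phi^j_n
=j\big(\Phi^{j+1}_{n+2}+\Phi^j_{n+1}+\Phi^j_n\big)=j\,\Phi_n^{j+1}.
\]
This proves (\ref{eq:GPhi}), and (\ref{eq:Gint}) follows from (\ref{eq:dual}).

Put $k=n-m$. Formula (\ref{eq:KA}) says that
\[
F\prod_{i<j}(\lambda_i-\lambda_j)=\det\Big(\int_0^xt^{m-j}\,\Phi^0_k(t,\lambda_i)\,dt\Big)_{i,j=1}^m .
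\]
The passage from the polynomials $t^{m-j}$ to the polynomials $(x-t)^{j-1}$, $1\le j\le m$, has determinant $1$. By (\ref{eq:dual}), the right side equals $\det\big((j-1)!\,\Phi^j_{k+j}(x,\lambda_i)\big)$.

Differentiate in $x$. For $j\ge2$ the derivative of column $j$ is a multiple of column $j-1$, so only the first column contributes. It becomes $\Phi^0_k(x,\lambda_i)=e^{-x-\lambda_i}x^kD_{i1}/k!$. By (\ref{eq:GPhi}), the other entries are $e^{-x-\lambda_i}x^{k+j}D_{ij}/(k+j)!$. Taking out the row and column factors gives (\ref{eq:conj}). \qed

\end{document}
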